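# Sharp relaxation thresholds for a forward-backward penalty scheme for monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward penalty method (**NFBP**) of Artsawang and Ungchittrakool for a solvable inclusion $0\in A(x)+N_{\mathbf{zer}(B)}(x)$, where $A$ is maximally monotone and $B$ is $\omega$-cocoercive. The step sizes $\lambda_n$ are not summable, the penalty parameters $\beta_n$ tend to infinity, the relaxation factors are $1+\alpha_n$, and $\mu_n=\lambda_n\beta_n/\omega$. The original theorems require $\alpha_n\to0$ and $\limsup\mu_n<1$. Under the usual qualification and summability conditions, we prove weak ergodic convergence whenever $\limsup(\alpha_n+\mu_n/2)<1$. If $A$ is a subdifferential plus a monotone operator of linear growth, $\alpha_n\to\alpha<1$, $\mu_n\to\mu>0$ and $\lambda_{n+1}/\lambda_n\to1$, then $\mu<\mu^*(\alpha)$ suffices. Here $\mu^*(\alpha)$ is the infimum of the step sizes at which a relaxed projection method can cycle; it equals $2/(1+\alpha)$ exactly when $\alpha\le1/2$. Neither bound can be increased. In both ranges, strong monotonicity of $A$ gives norm convergence without the qualification and summability conditions.

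## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. A constraint set that is expensive to project onto can often be written as the set of minimizers of a smooth convex function $g$. Minimizing a proper convex lower semicontinuous function $f$ over it then reads

$$\min_{x\in\arg\min g}f(x).\tag{1.1}$$

The optimality condition of (1.1) is the case $A=\partial f$, $B=\nabla g$ of the next problem.

**Problem (MIP).** Given a maximally monotone $A:\mathcal H\rightrightarrows\mathcal H$ and an $\omega$-cocoercive $B:\mathcal H\to\mathcal H$, find $x$ with

$$0\in A(x)+N_{\mathcal C}(x),\qquad \mathcal C:=\mathbf{zer}(B).\tag{1.2}$$

The solution set $\mathcal S$ is always assumed nonempty. Artsawang and Ungchittrakool [1] proposed the method

$$(\mathbf{NFBP})\qquad y_n=J_{\lambda_nA}\big(x_n-\lambda_n\beta_nB(x_n)\big),\qquad x_{n+1}=y_n+\alpha_n(y_n-x_n),\tag{1.3}$$

where $x_1\in\mathcal H$, $\lambda_n,\beta_n>0$ and $\alpha_n\ge0$. Put $\mu_n=\lambda_n\beta_n/\omega$. Their Theorems 4.2 and 4.3 give weak ergodic convergence and, for strongly monotone $A$, norm convergence. Both assume a qualification condition, summability conditions, $\alpha_n\to0$ and $0<\liminf\mu_n\le\limsup\mu_n<1$.

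For $\alpha_n=0$ the method goes back to Attouch, Czarnecki and Peypouquet [2], and Boţ and Csetnek [4] proved convergence for $\limsup\mu_n<2$. The later schemes [5, 14] use inertia instead of relaxation. For the forward-backward method with constant step $\mu\omega$ and no penalization, the standard range is $\alpha+\mu/2<1$ [6]. Larger ranges are known when the forward operator is the gradient of a quadratic [7], and for Douglas–Rachford splitting of subdifferentials [12].

We determine how much relaxation (1.3) tolerates. The first two results below hold under the qualification and summability conditions of Assumption 3.1.

1. For arbitrary $A$, the averages converge weakly if $\limsup(\alpha_n+\mu_n/2)<1$ (Theorem 4.1).
2. Let $A$ be a subdifferential plus a monotone operator of linear growth, and let $\alpha_n\to\alpha<1$, $\mu_n\to\mu>0$ and $\lambda_{n+1}/\lambda_n\to1$. Then the averages converge weakly if $\mu$ is below the cycling threshold $\mu^*(\alpha)$ of Definition 2.1 (Theorem 4.1).
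3. Both bounds are sharp, apart from the cases of equality (Theorem 6.1).

The second result is the main one. For every $\alpha\in(0,1)$ it goes beyond the standard range, although the constant-step method can diverge there for linear $A$. For example, $\alpha=4/5$ allows all $\mu\le1$, instead of $\mu<2/5$.

In both ranges we also prove norm convergence for strongly monotone $A$, assuming only $\sum\lambda_n=\infty$ and $\beta_n\to\infty$ in addition (Theorem 4.2). In finite dimension, under the interiority condition of [1], the averages of bounded runs approach $\mathcal S$ for arbitrary $A$ below the same threshold $\mu^*$ (Theorem 4.3).

The first result uses the Fejér argument of [2, 4]. The second borrows from control theory: the multipliers of Zames and Falb [16], brought to optimization in [10], and the homotopy idea of Megretski and Rantzer [11]. Kharitenko and Scherer [9] showed that such multipliers give an exact stability test for time-invariant Lur'e systems when all dimensions are allowed. The symmetrization of cycles appears in Goujaud, Taylor and Dieuleveut [8]. Our setting has two nonlinearities, a linear part that is not asymptotically stable, and vanishing steps, so we prove what is needed directly.

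## 2. Notations and preliminaries

We follow [3] for monotone operators. Thus $J_A=(I+A)^{-1}$, $\mathbf{prox}_f=J_{\partial f}$, and $\Gamma_0(\mathcal H)$ is the set of proper convex lower semicontinuous functions. For a closed convex set $Y$, the symbols $N_Y$, $\sigma_Y$ and $\mathrm{proj}_Y$ denote its normal cone, support function and projection. The operator $B$ is $\omega$-cocoercive if $\langle B(x)-B(y),x-y\rangle\ge\omega\|B(x)-B(y)\|^2$ for all $x,y$. Its Fitzpatrick function is

$$F_B(u,p)=\sup_y\{\langle y,p\rangle-\langle B(y),y-u\rangle\}.$$

A map $B$ is $1$-cocoercive if and only if $2B-I$ is nonexpansive. By Kirszbraun's theorem, such a map extends from any subset to the whole space. An operator $D$ has *linear growth* if $\|d\|\le M(1+\|y\|)$ for some $M$ and all $(y,d)\in\mathbf{gra}(D)$.

We write $\rho_n=1+\alpha_n$, $\rho=1+\alpha$ and

$$z_n=\frac1{\tau_n}\sum_{k=1}^n\rho_k\lambda_kx_k,\qquad \tau_n=\sum_{k=1}^n\rho_k\lambda_k.\tag{2.4}$$

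The averages in [1] have weights $\lambda_k$. They differ from $z_n$ by $o(1)$ in norm when $\{\alpha_n\}$ converges, $\{x_n\}$ is bounded and $\sum\lambda_n=\infty$. The letters $c,K$ denote positive constants that may change from line to line.

**Definition 2.1.** Let $0\le\alpha<1$ and $\mu>0$. The pair $(\alpha,\mu)$ *admits a cycle* if, for some closed convex subset $Y$ of a Euclidean space and some $1$-cocoercive $B$ on that space, the map

$$x\mapsto(1+\alpha)\,\mathrm{proj}_Y\big(x-\mu B(x)\big)-\alpha x$$

has a nonconstant periodic orbit. The infimum of such $\mu$ is denoted by $\mu^*(\alpha)$.

The choice $Y=\mathbb R$, $B=I$ shows that $\mu^*(\alpha)\le2/\rho$. Further estimates are in Proposition 6.1. The following facts are standard; (iii) is the Opial–Passty lemma, see [4].

**Lemma 2.1.**

(i) *If $t_{n+1}+d_n\le(1+\varepsilon_n)t_n+\delta_n$, all terms are nonnegative and $\sum(\varepsilon_n+\delta_n)<\infty$, then $\{t_n\}$ converges and $\sum d_n<\infty$.*

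(ii) *If real sequences satisfy $t_{n+1}\le(1-\gamma_n)t_n+\gamma_n\theta_n$, with $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$, then $\limsup t_n\le\limsup\theta_n$.*

(iii) *Suppose $\lim\|x_n-u\|$ exists for every $u\in\mathcal S$. Then at most one weak cluster point of $\{x_n\}$ lies in $\mathcal S$. If $\tau_n\to\infty$ and all weak cluster points of $\{z_n\}$ lie in $\mathcal S$, then $\{z_n\}$ converges weakly.*

## 3. Technical lemmas

**Assumption 3.1.**

(I) $A+N_{\mathcal C}$ is maximally monotone.

(II) $\sum\lambda_n=\infty$, $\beta_n\to\infty$, and one of the following holds.

- **(R1)** $\limsup(\alpha_n+\mu_n/2)<1$.
- **(R2)** $A=\partial f+D$, where $f\in\Gamma_0(\mathcal H)$ and $D$ is monotone with linear growth. Moreover $\alpha_n\to\alpha\in[0,1)$, $\mu_n\to\mu\in(0,\mu^*(\alpha))$ and $\lambda_{n+1}/\lambda_n\to1$.

(III) $\sum\lambda_n^2<\infty$ and, for every $p\in\mathbf{Ran}(N_{\mathcal C})$,

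$$\sum_n\lambda_n\beta_n\Big[\sup_{u\in\mathcal C}F_B\big(u,\tfrac p{\beta_n}\big)-\sigma_{\mathcal C}\big(\tfrac p{\beta_n}\big)\Big]<\infty.$$

**Remark 3.1.** (i) The hypotheses of [1] imply (I), (III) and (II) with (R1). We order the arguments of $F_B$ as in [4] and [1, Section 5].

(ii) Condition (II) gives $\lambda_n\to0$, and $1\le\rho_n\le2$ for large $n$.

(iii) The class in (R2) contains all subdifferentials and all operators $N_Y+D$ with $D:\mathcal H\to\mathcal H$ monotone and Lipschitz.

(iv) Suppose $\langle B(x),x-u\rangle\ge\gamma\,\mathrm{dist}(x,\mathcal C)^2$ for some $\gamma>0$, all $x$ and all $u\in\mathcal C$. Then the bracket in (III) is at most $\|p\|^2/(4\gamma\beta_n^2)$. So (III) holds if $\sum\lambda_n^2<\infty$ and $\liminf\mu_n>0$.

For a run of (1.3), put

$$r_n=x_n-y_n,\quad b_n=\lambda_n\beta_nB(x_n),\quad a_n=r_n-b_n\in\lambda_nA(y_n),\quad e_n=\|r_n\|^2+\|b_n\|^2.$$

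Given $u\in\mathcal C$ and $v\in A(u)$, put

$$q_n=\langle a_n-\lambda_nv,y_n-u\rangle,\qquad s_n=\langle b_n,x_n-u\rangle.$$

Then $q_n\ge0$ and $\|b_n\|^2\le\mu_ns_n$. Expanding $x_{n+1}=x_n-\rho_nr_n$ gives

$$\|x_{n+1}-u\|^2-\|x_n-u\|^2=2\rho_n\Big[\lambda_n\langle v,u-y_n\rangle-q_n-s_n+\langle b_n,r_n\rangle-\tfrac{1-\alpha_n}2\|r_n\|^2\Big].\tag{3.5}$$

Outside (R1), the last three terms can have a positive sum. We compensate by comparing different iterations with each other.

Fix $\alpha\in[0,1)$ and $\mu>0$. For *arbitrary* sequences $\{r_n\}$, $\{b_n\}$ in a Hilbert space, define $a_n=r_n-b_n$ and $e_n$ as above. Choose $\xi_n$ with $\xi_{n+1}=\xi_n-\rho r_n$, put $\eta_n=\xi_n-r_n$, and set

$$\begin{aligned}
P_{n,j}&=\langle a_n,\eta_n-\eta_{n+j}\rangle&&(j\ne0),\\
Q_{n,j}&=\langle b_n-b_{n+j},\xi_n-\xi_{n+j}\rangle-\tfrac1\mu\|b_n-b_{n+j}\|^2&&(j\ge1),\\
E_n&=\langle b_n,r_n\rangle-\tfrac{1-\alpha}2\|r_n\|^2-\tfrac1\mu\|b_n\|^2.
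\end{aligned}$$

Each of these is a *local form*: a fixed finite linear combination of inner products of the vectors $r_{n+i}$, $b_{n+i}$.

**Lemma 3.1.** *The pair $(\alpha,\mu)$ admits a cycle if and only if there are $N$-periodic sequences $\{\xi_n\}$, $\{b_n\}$ in a Euclidean space, with $\{\xi_n\}$ nonconstant, such that $\sum_{n=1}^NP_{n,j}\ge0$ and $\sum_{n=1}^NQ_{n,j}\ge0$ for all $j$.*

*Proof.* Along a periodic orbit $\{\xi_n\}$, with $b_n=\mu B(\xi_n)$, every term is nonnegative.

Conversely, replace $\xi_n$ by the stacked vector $(\xi_n,\dots,\xi_{n+N-1})$, and likewise $b_n$. Then every $P_{n,j}$ and $Q_{n,j}$ is nonnegative. With $Y=\mathrm{conv}\{\eta_n\}$ we get $a_n\in N_Y(\eta_n)$, that is, $\eta_n=\mathrm{proj}_Y(\xi_n-b_n)$. The map $\xi_n\mapsto b_n/\mu$ is well defined and $1$-cocoercive, so it extends to the whole space. □

For $z$ on the unit circle $\mathbb T$, evaluate the forms on $r_n=z^nr$, $b_n=z^nb$ in $\mathbb C=\mathbb R^2$. The results do not depend on $n$. They are Hermitian forms $P_j(z)$, $Q_j(z)$, $E$ in $(r,b)\in\mathbb C^2$, continuous in $z$. For $z\ne1$, with $a=r-b$, $\xi=\frac{\rho}{1-z}r$ and $\eta=\frac{z+\alpha}{1-z}r$,

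$$P_j=\mathrm{Re}[(1-z^j)\bar a\eta],\qquad Q_j=|1-z^j|^2\Big(\mathrm{Re}\,\bar b\xi-\frac{|b|^2}\mu\Big),\qquad E=\mathrm{Re}\,\bar a\eta+\mathrm{Re}\,\bar b\xi-\frac{|b|^2}\mu.\tag{3.6}$$

At $z=1$ we have $P_j=j\rho\,\mathrm{Re}\,\bar ar$ and $Q_j=0$. Moreover,

$$P_j+P_{-j}+Q_j=|1-z^j|^2E,\qquad E=\alpha\,\mathrm{Re}\,\bar ar-\tfrac\rho2|a|^2-\big(\tfrac1\mu-\tfrac\rho2\big)|b|^2.\tag{3.7}$$

The key lemma turns the absence of cycles into an inequality involving finitely many iterations.

**Lemma 3.2.** *If $0<\mu<\mu^*(\alpha)$, there are $c>0$, finitely many weights $h_j,k_j\ge0$ and a local form $V_n$ such that, for all sequences $\{r_n\}$, $\{b_n\}$,*

$$E_n+\sum_jh_jP_{n,j}+\sum_jk_jQ_{n,j}+ce_n\le V_n-V_{n+1}.\tag{3.8}$$

*Proof.* If $\mu<2(1-\alpha)$, then $E$ is negative definite and we take zero weights and $V_n=0$. Otherwise fix $\mu'\in(\mu,\mu^*(\alpha))$, so that $\mu'>2(1-\alpha)$. A prime on a form means that $\mu$ is replaced by $\mu'$.

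*Step 1: infinitely many weights.* For finitely supported $\{\xi_n\}$, $\{b_n\}$ in a Euclidean space, consider $\mathbf P_j=\sum_nP_{n,j}$ and $\mathbf Q_j=\sum_nQ'_{n,j}$. For large $|j|$ these equal

$$\mathbf P_\infty=\sum_n\langle a_n,\eta_n\rangle,\qquad \mathbf Q_\infty=2\sum_n\big(\langle b_n,\xi_n\rangle-\|b_n\|^2/\mu'\big).$$

So $(\mathbf P,\mathbf Q)$ is a continuous function on the disjoint union of the one-point compactifications of $\mathbb Z\setminus\{0\}$ and $\mathbb N$. By scaling and taking orthogonal sums, these functions form a convex cone.

None of them is strictly positive. Otherwise $\{\xi_n\}$ is nonzero, and we repeat the sequences with a period $N$ greater than twice the length of an interval containing all supports. The periodic sums are then zero or among the $\mathbf P_j$, $\mathbf Q_j$. Lemma 3.1 gives a cycle at $\mu'$, which is impossible.

By the Hahn–Banach theorem there are summable weights $h_j,k_j\ge0$, including $j=\infty$ and not all zero, with $\sum h_j\mathbf P_j+\sum k_j\mathbf Q_j\le0$ on the cone. Put

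$$h(z)=h_\infty+\sum_{j\neq\infty}h_j(1-z^j),\qquad k(z)=2k_\infty+\sum_{j\neq\infty}k_j|1-z^j|^2,\qquad W(z)=\big(h(z)-k(z)\big)\frac{z+\alpha}{1-z}.$$

Apply the inequality to $\xi_n=z^n\xi$, $b_n=z^nb$, cut off outside $1\le n\le m$. Divide by $m$ and let $m\to\infty$. Dominated convergence and (3.6) give

$$k(z)E'+\mathrm{Re}[W(z)\bar ar]\le0\qquad\text{for all }z\ne1,\ (r,b)\in\mathbb C^2.\tag{3.9}$$

*Step 2: $k(z)>0$ for $z\ne1$.* Choosing $|a|=|r|=1$ with a suitable phase in (3.9) gives $|W|\le Kk$. Since $|z+\alpha|\ge1-\alpha$,

$$|h(z)-k(z)|\le Kk(z)|1-z|.\tag{3.10}$$

In particular $h(1)=k(1)$. Also $k\not\equiv0$, since otherwise all weights would vanish.

Suppose $k(\zeta)=0$ with $\zeta\ne1$. Then $h(\zeta)=0$ too. Hence $h_\infty=k_\infty=0$, and $\zeta^j=1$ whenever $h_j>0$ or $k_j>0$. Thus $h(\zeta z)=h(z)$ and $k(\zeta z)=k(z)$, and $k$ has finitely many zeros. By (3.10), $W(\zeta z)/k(\zeta z)\to0$ as $z\to1$. Now (3.9) gives $E'\le0$ on $\mathbb C^2$. This means $\mu'\le2(1-\alpha)$, a contradiction.

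*Step 3: finitely many weights.* We claim that some finite nonnegative combination of $E$, $P_j$, $Q_j$ is negative definite at every $z\in\mathbb T$. Suppose not. Separation in the space of continuous Hermitian $2\times2$ matrix functions gives a nonzero positive semidefinite matrix measure $\nu$ on $\mathbb T$ with

$$\nu(E)\ge0,\qquad\nu(P_j)\ge0,\qquad\nu(Q_j)\ge0\qquad\text{for all }j.$$

Write $\nu=\nu_0+\nu_1$, where $\nu_0$ is the atom at $1$.

The forms $P_j/j$ are uniformly bounded and tend to zero pointwise off $z=1$. Letting $j\to+\infty$ and $j\to-\infty$ gives $\nu_0(\mathrm{Re}\,\bar ar)=0$. Therefore $\nu_1(P_j)\ge0$ and $\nu_1(Q_j)\ge0$. Taking Cesàro means over $j$ in the first identity of (3.7) gives $\nu_1(E)\ge0$.

Define $h^\varepsilon,k^\varepsilon,W^\varepsilon$ by multiplying each weight of finite index $j$ by $e^{-\varepsilon^2j^2/2}$. Since $h(1)=k(1)$, for $z\neq1$ we have

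$$k^\varepsilon E+\mathrm{Re}[W^\varepsilon\bar ar]=k(1)E+\sum_{j\ne\infty}e^{-\varepsilon^2j^2/2}h_jP_j+\sum_{j\ne\infty}e^{-\varepsilon^2j^2/2}k_jQ_j.$$

The series converge uniformly, so this form has nonnegative $\nu_1$-integral.

To let $\varepsilon\to0$ we need a uniform bound on $W^\varepsilon$. Put $\Delta(\theta)=(h-k)(e^{i\theta})$, and let $\Delta_\varepsilon$ be its convolution with the centered Gaussian density of variance $\varepsilon^2$. Then

$$(h^\varepsilon-k^\varepsilon)(e^{i\theta})=\Delta_\varepsilon(\theta)-\Delta_\varepsilon(0).$$

By (3.10), $|\Delta(\theta)|\le K|\theta|$ on $\mathbb R$. Hence $|\Delta_\varepsilon(\theta)|+\varepsilon|\frac{d}{d\theta}\Delta_\varepsilon(\theta)|\le K(|\theta|+\varepsilon)$. Using the first term for $|\theta|\ge\varepsilon$ and the second for $|\theta|\le\varepsilon$, we get $|\Delta_\varepsilon(\theta)-\Delta_\varepsilon(0)|\le K|\theta|$. So $W^\varepsilon$ is bounded uniformly in $\varepsilon$.

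Dominated convergence and (3.9) now yield

$$0\le\nu_1\big(kE+\mathrm{Re}[W\bar ar]\big)\le-\big(\tfrac1\mu-\tfrac1{\mu'}\big)\nu_1(k|b|^2).$$

By Step 2, $\nu_1(|b|^2)=0$. By the Cauchy–Schwarz inequality, $\nu_1(E)=-\frac{1-\alpha}2\nu_1(|r|^2)$, so $\nu_1=0$. Finally, $\nu_0(E)\ge0$, the second identity of (3.7) and $\rho\mu<2$ force $\nu_0=0$. This contradiction proves the claim.

*Step 4: localization.* After adding a small multiple of $E$ and rescaling, the combination from Step 3 has coefficient $1$ on $E$. Call its other weights $h_j,k_j$, and let $X_n$ be the corresponding local form. Parseval's identity, applied to each coordinate in an orthonormal basis, gives $c>0$ with $\sum_n(X_n+2ce_n)\le0$ for all finitely supported $\{r_n\}$, $\{b_n\}$.

Apply this to arbitrary sequences cut off outside $[n,n+m)$. We obtain

$$\frac1m\sum_{i=n}^{n+m-1}(X_i+2ce_i)\le\frac Km\sum_{|i|\le L_0}(e_{n+i}+e_{n+m+i}),$$

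with $K,L_0$ independent of $m$. A local form differs from each of its shifts by an expression $V_n-V_{n+1}$ with $V_n$ local. Shifting every term to the index $n$ and taking $m\ge2K(2L_0+1)/c$ proves (3.8). □

The form $V_n$ need not be nonnegative, so (3.8) does not yet exclude exponential growth. We exclude it first for frozen parameters.

**Lemma 3.3.** *Let $0<\mu<\mu^*(\alpha)$. There is $\Gamma\ge1$ with the following property. If $\psi\in\Gamma_0(\mathcal H)$, $u\in\mathcal C\cap\arg\min\psi$ and*

$$Tx=\rho\,\mathbf{prox}_\psi\big(x-\mu\omega B(x)\big)-\alpha x,$$

*then $\|T^mx-u\|\le\Gamma\|x-u\|$ for all $x$ and $m$. Moreover, $T^{m+1}x-T^mx\to0$ and $B(T^mx)\to0$.*

*Proof.* For $t\in[0,\mu]$, define $T_t$ by putting $t$ in place of $\mu$. Along an orbit $\{x_n\}$ of $T_t$ we use the notation of (3.5), with $A=\partial\psi$, $\lambda_n=1$, $v=0$ and $b_n=t\omega B(x_n)$. The local forms keep the parameter $\mu$.

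Put $\varphi_n=\psi(y_n)-\psi(u)$. Then $0\le\varphi_n\le q_n$, $P_{n,j}\ge\varphi_n-\varphi_{n+j}$ and $Q_{n,j}\ge0$. By (3.5) and (3.8),

$$\|x_{n+1}-u\|^2-\|x_n-u\|^2\le2\rho(E_n-q_n)\le2\rho\Big[V_n-V_{n+1}-ce_n-q_n+\sum_jh_j(\varphi_{n+j}-\varphi_n)\Big].$$

Let $L$ exceed all shifts occurring in (3.8), and put

$$R_n=\sum_{|i|\le L}(e_{n+i}+q_{n+i}).$$

Each of $V_n-V_{n+1}$, $\varphi_{n+j}-\varphi_n$ and $e_n+q_n-R_n/(2L+1)$ can be written as $\Theta_n-\Theta_{n+1}$ with $|\Theta_n|\le KR_n$. Collecting these terms gives numbers $H_n$, $n>L$, with

$$H_{n+1}\le H_n-cR_n,\qquad\big|H_n-\|x_n-u\|^2\big|\le KR_n.\tag{3.11}$$

The constants do not depend on $t,\psi,u,x_1$. Since $-H_n\le KR_n$, we have $H_{n+1}\le\kappa^2H_n$, where $\kappa:=\sqrt{1+c/K}>1$.

The map $T_t$ is $3$-Lipschitz and fixes $u$, and $\|T_tx-T_{t'}x\|\le2|t-t'|\,\|x-u\|$. Hence

$$\Gamma_m(t):=\sup_{\psi,\,u,\,x\ne u}\frac{\|T_t^mx-u\|}{\|x-u\|}$$

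is finite and continuous in $t$. Also $e_n+q_n\le K\|x_n-u\|^2$, so $|H_n|\le K\|x_{n-L}-u\|^2$.

Let $\mathcal J$ be the set of $t\in[0,\mu]$ such that $\Gamma_m(t)<\kappa^m$ for some $m\ge1$. It is relatively open, and it contains $0$ because $T_0$ is nonexpansive.

For $t\in\mathcal J$, every orbit satisfies $H_n=o(\kappa^{2n})$. Since $H_{n+1}\le\kappa^2H_n$, no $H_n$ can be negative. By (3.11), both $H_n$ and $c\sum_{i>L}R_i$ are then at most $H_{L+1}\le K\|x_1-u\|^2$. Thus $\|x_n-u\|\le\Gamma\|x_1-u\|$, with $\Gamma$ independent of $t$.

It follows that $\mathcal J=\{t:\sup_m\Gamma_m(t)\le\Gamma\}$, which is closed. So $\mathcal J=[0,\mu]$. The last assertion follows from $\sum R_n<\infty$. □

**Lemma 3.4.** *Assume* (II), *and let $u\in\mathcal C$ and $v\in A(u)$. There are $c,K>0$ and real sequences $H_n$ and $R_n\ge e_n+q_n$ such that $\liminf H_n\ge0$ and, for large $n$,*

$$\begin{gathered}\big|H_n-\|x_n-u\|^2\big|\le KR_n,\\ H_{n+1}-H_n+c(R_n+s_n)\le2\rho_n\lambda_n\langle v,u-x_n\rangle+K\lambda_n^2\big(1+\|x_n-u\|^2\big).\end{gathered}\tag{3.12}$$

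*Proof.* Under (R1), choose $\varepsilon\in(0,1)$ with $\limsup\big(\alpha_n+\frac{\mu_n}{2(1-\varepsilon)}\big)<1$. Insert

$$\langle b_n,r_n\rangle\le(1-\varepsilon)s_n+\tfrac{\mu_n}{4(1-\varepsilon)}\|r_n\|^2$$

in (3.5). Then use $\|b_n\|^2\le2s_n$ and apply Young's inequality to $\lambda_n\langle v,r_n\rangle$. This gives (3.12) with $H_n=\|x_n-u\|^2$ and $R_n=e_n+q_n$.

Now assume (R2). Write $v=v^f+v^D$ and $a_n=\lambda_n(v_n^f+v_n^D)$ according to $A=\partial f+D$. Put

$$\phi=f-f(u)-\langle v^f,\cdot-u\rangle,\qquad\varphi_n=\lambda_n\phi(y_n).$$

Monotonicity of $D$ and the subgradient inequality give $0\le\varphi_n\le q_n$ and

$$\langle a_n,y_n-y_{n+j}\rangle\ge\varphi_n-\tfrac{\lambda_n}{\lambda_{n+j}}\varphi_{n+j}+\lambda_n\langle v^f+v_n^D,y_n-y_{n+j}\rangle.$$

Fix $\tilde\mu\in(\mu,\mu^*(\alpha))$. Use the local forms and Lemma 3.2 with the parameter $\tilde\mu$, and define $L$ and $R_n$ as in the previous proof.

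For $|j|\le L$, the vectors $x_n-x_{n+j}$, $y_n-y_{n+j}$ and $b_{n+j}$ are $O(\sqrt{R_n})$. They differ from $\xi_n-\xi_{n+j}$, $\eta_n-\eta_{n+j}$ and $\mu\omega B(x_{n+j})$, respectively, by $o(\sqrt{R_n})$. Also $\|v_n^D\|\le K(1+\|x_n-u\|+\sqrt{R_n})$. Consequently, with an error

$$\epsilon_n=o(R_n)+K\lambda_n(1+\|x_n-u\|)\sqrt{R_n},$$

we have $P_{n,j}\ge\varphi_n-\varphi_{n+j}-\epsilon_n$ and $Q_{n,j}\ge-\epsilon_n$. Since $s_n-\|b_n\|^2/\tilde\mu\ge cs_n$ for large $n$, (3.5) gives

$$\|x_{n+1}-u\|^2-\|x_n-u\|^2\le2\rho_n\lambda_n\langle v,u-x_n\rangle+2\rho(E_n-q_n)-cs_n+\epsilon_n.$$

Apply (3.8) and collect the telescoping terms as for (3.11). Young's inequality absorbs $\epsilon_n$, and (3.12) follows.

Next we show that $H_n$ grows subexponentially. Since $u=J_{\lambda_nA}(u+\lambda_nv)$, the vectors $y_n-u$, $a_n$, $b_n$ and $v_n^D$ are $O(1+\|x_n-u\|)$. Fix $m$, and let $T$ be the map of Lemma 3.3 with $\psi=\lambda_l\phi$. For $l\le n<l+m$,

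$$y_n=\mathbf{prox}_\psi\Big(x_n-b_n+\big(\tfrac{\lambda_l}{\lambda_n}-1\big)a_n-\lambda_l(v^f+v_n^D)\Big).$$

Hence $\|x_{n+1}-Tx_n\|\le o(1)(1+\|x_n-u\|)$ as $l\to\infty$. As $T$ is $3$-Lipschitz, $\|x_{l+m}-T^mx_l\|\le o(1)(1+\|x_l-u\|)$. Lemma 3.3 gives, for large $l$,

$$1+\|x_{l+m}-u\|\le2\Gamma(1+\|x_l-u\|).$$

Since $m$ is arbitrary, $\limsup(1+\|x_n-u\|)^{1/n}\le1$. Therefore $\limsup|H_n|^{1/n}\le1$.

Finally, suppose $n$ is large and $H_n\le0$. Then $-H_n$ and $\|x_n-u\|^2$ are both at most $KR_n$. So the right side of the second line of (3.12) is at most $K\lambda_n(1+R_n)$, and

$$H_{n+1}\le(1+c)H_n+K\lambda_n.$$

Since $\lambda_n\to0$, the inequality $\liminf H_n<0$ would make $-H_n$ grow geometrically. This has just been excluded. □

## 4. Convergence results for the monotone inclusion problem

Let $u\in\mathcal C$, $p\in N_{\mathcal C}(u)$ and $\theta>0$. Apply (III) to $\theta p$ and take $y=x_n$ in the definition of $F_B$. This gives a summable sequence $\delta_n\ge0$ with

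$$\theta\lambda_n\max\{\langle p,x_n-u\rangle,0\}\le s_n+\delta_n.\tag{4.13}$$

**Proposition 4.1.** *Assume* (II) *and* (III). *Let $u\in\mathcal S$, and choose $p\in N_{\mathcal C}(u)$ with $v=-p\in A(u)$. Then $\lim\|x_n-u\|$ exists and*

$$\sum_n\big(e_n+q_n+\lambda_n|\langle p,x_n-u\rangle|\big)<\infty.$$

*Proof.* For real $t$ and large $n$, we have $2\rho_nt\le6\max\{t,0\}-2|t|$. Combine this with (3.12) and with (4.13) for $\theta=6/c$. For large $n$,

$$H_{n+1}-H_n+\tfrac c2R_n+2\lambda_n|\langle p,x_n-u\rangle|\le K\lambda_n^2(1+H_n)+c\delta_n.$$

Eventually $1+H_n\ge0$, so Lemma 2.1(i) applies to this sequence. Thus $H_n$ converges, and both $R_n$ and $\lambda_n|\langle p,x_n-u\rangle|$ are summable. In particular $H_n-\|x_n-u\|^2\to0$. □

**Theorem 4.1.** *Under Assumption 3.1, the averages* (2.4) *of every run of* (1.3) *converge weakly to a point of $\mathcal S$. If $\{\alpha_n\}$ converges, so do the averages with weights $\lambda_n$, with the same limit.*

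*Proof.* By Proposition 4.1, $\{x_n\}$ is bounded and $\sum e_n<\infty$. Let $w=v+p$, where $v\in A(u)$ and $p\in N_{\mathcal C}(u)$. By (3.5) and (4.13) with $\theta=1$,

$$\|x_{n+1}-u\|^2-\|x_n-u\|^2\le2\rho_n\lambda_n\langle w,u-x_n\rangle+K(e_n+\lambda_n^2+\delta_n).$$

Summing and dividing by $2\tau_n$ gives $\liminf\langle w,u-z_n\rangle\ge0$. By (I), every weak cluster point of $\{z_n\}$ lies in $\mathcal S$. Lemma 2.1(iii) and the observation after (2.4) finish the proof. □

The next theorem needs neither (I) nor (III). Its final step is an argument familiar from the hybrid steepest descent method [15].

**Theorem 4.2.** *Assume* (II), *and let $A$ be strongly monotone. Then $\{x_n\}$ converges in norm to the unique point of $\mathcal S$.*

*Proof.* Let $\gamma$ be the modulus of $A$, and take $u,p,v$ as in Proposition 4.1. From $q_n\ge\gamma\lambda_n\|y_n-u\|^2$ we get $R_n\ge\frac\gamma2\lambda_n\|x_n-u\|^2$ for large $n$. Hence also $\lambda_nH_n\le KR_n$. Splitting $cR_n$ in (3.12) into three parts, we find $c_1>0$ with

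$$H_{n+1}+\tfrac c3R_n\le(1-c_1\lambda_n)H_n+\lambda_n\theta_n\tag{4.14}$$

for large $n$, where

$$\theta_n=2\rho_n\langle p,x_n-u\rangle-c_1\|x_n-u\|^2-c\omega\beta_n\|B(x_n)\|^2+K\lambda_n.$$

Suppose $\theta_n\ge\varepsilon>0$ along a subsequence. Along it $x_n$ is bounded and $B(x_n)\to0$, so a further subsequence converges weakly to some $\bar x\in\mathcal C$. Since $\langle p,\bar x-u\rangle\le0$, this is a contradiction. Hence $\limsup\theta_n\le0$.

Lemma 2.1(ii) and $\liminf H_n\ge0$ give $H_n\to0$. Then (4.14) gives $R_n\to0$, and so $x_n\to u$. □

In finite dimension, bounded runs can be treated without any structure on $A$.

**Theorem 4.3.** *Let $\dim\mathcal H<\infty$ and $\mathcal C\cap\operatorname{int}\mathbf{Dom}(A)\ne\emptyset$. Suppose $\lambda_n\to0$, $\sum\lambda_n=\infty$, $\alpha_n\to\alpha\in[0,1)$ and $\mu_n\to\mu\in(0,\mu^*(\alpha))$. Suppose also that $\{x_n\}$ is bounded, as it is when $\mathbf{Dom}(A)$ is bounded. Then $\mathrm{dist}(z_n,\mathcal S)\to0$. If $A$ is strongly monotone, then $\{x_n\}$ converges to the solution.*

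*Proof.* Put $Y=\overline{\mathbf{Dom}(A)}$ and $Z=\mathcal C\cap Y$. Let $T$ be the map of Lemma 3.3 for the indicator function of $Y$. As $\lambda\downarrow0$, $J_{\lambda A}\to\mathrm{proj}_Y$ pointwise [3], hence uniformly on compact sets. So $x_{n+1}-Tx_n\to0$.

It follows that, for every $m$, a cluster point $\bar x$ of $\{x_n\}$ equals $T^mw_m$ for some cluster point $w_m$. Let $\bar w$ be a cluster point of $\{w_m\}$. Lemma 3.3 gives $\mathrm{dist}(\bar x,Z)\le\Gamma\,\mathrm{dist}(T^iw_m,Z)$ for $m\ge i$, and therefore

$$\mathrm{dist}(\bar x,Z)\le\Gamma\,\mathrm{dist}(T^i\bar w,Z).$$

By the same lemma and compactness, the right side tends to $0$ as $i\to\infty$. Thus all cluster points of $\{x_n\}$ lie in $Z$. Hence $b_n$, $r_n$ and $a_n$ tend to $0$.

Since $\rho\mu<2$, for large $n$ we have

$$\langle b_n,r_n\rangle-\tfrac{1-\alpha_n}2\|r_n\|^2\le\alpha_n\langle a_n,b_n\rangle+\tfrac{\rho_n}2\|b_n\|^2\le s_n+K\|a_n\|^2.$$

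So (3.5) gives, for $u\in\mathcal C\cap\mathbf{Dom}(A)$,

$$\|x_{n+1}-u\|^2-\|x_n-u\|^2\le-2\rho_n\langle a_n,y_n-u\rangle+K\|a_n\|^2.\tag{4.15}$$

Choose $u_0\in\mathcal C$ and a closed ball of radius $\varrho>0$ around it, contained in $\mathbf{Dom}(A)$, on which $A$ is bounded. Monotonicity against the points of this ball gives

$$\langle a_n,y_n-u_0\rangle\ge\varrho\|a_n\|-K\lambda_n.$$

Next let $w=v+p$ with $v\in A(u)$ and $p\in N_{\mathcal C}(u)$. Since $\limsup\langle p,y_n-u\rangle\le0$,

$$\langle a_n,y_n-u\rangle\ge q_n+\lambda_n\langle w,x_n-u\rangle-o(\lambda_n).$$

Fix $\varepsilon>0$ and put $G_n=\|x_n-u\|^2+\varepsilon\|x_n-u_0\|^2$. Apply (4.15) to $u$ and to $u_0$. Because $a_n\to0$, the term $\varepsilon\varrho\|a_n\|$ eventually dominates the terms in $\|a_n\|^2$. For large $n$ we obtain

$$G_{n+1}-G_n\le2\rho_n\lambda_n\langle w,u-x_n\rangle-2q_n+K\varepsilon\lambda_n,$$

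with $K$ independent of $\varepsilon$.

Summing and then letting $\varepsilon\to0$ gives $\liminf\langle w,u-z_n\rangle\ge0$. The interiority condition makes $A+N_{\mathcal C}$ maximally monotone, so all cluster points of $\{z_n\}$ lie in $\mathcal S$.

If $A$ is $\gamma$-strongly monotone, take $u\in\mathcal S$ and $w=0$. Then $G_{n+1}\le(1-\gamma\lambda_n)G_n+K\varepsilon\lambda_n$ for large $n$. Lemma 2.1(ii) gives $\limsup\|x_n-u\|^2\le K\varepsilon/\gamma$ for every $\varepsilon>0$. □

## 5. Applications to the constrained convex minimization problem

Consider (1.1), with $f\in\Gamma_0(\mathcal H)$ and a nonempty solution set. Let $g$ be convex with $L_g$-Lipschitz gradient and $\min g=0$. By the Baillon–Haddad theorem, $\nabla g$ is cocoercive with $\omega=1/L_g$. The method becomes

$$y_n=\mathbf{prox}_{\lambda_nf}\big(x_n-\lambda_n\beta_n\nabla g(x_n)\big),\qquad x_{n+1}=y_n+\alpha_n(y_n-x_n).$$

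The structural requirement in (R2) holds with $D=0$. Since $F_{\nabla g}(u,\cdot)\le g^*$ for $u\in\mathcal C$, the series in (III) may be checked with $g^*(p/\beta_n)$ in place of the supremum.

Corollary 5.1 of [1] gives convergence of the averages. Here the iterates themselves converge. For results of this kind without relaxation, see [2, 13].

**Theorem 5.1.** *Assume $\arg\min g\cap\operatorname{int}\mathbf{Dom}(f)\ne\emptyset$,* (II), (III) *and $\liminf\mu_n>0$. Then $\{x_n\}$ converges weakly to a solution of* (1.1).

*Proof.* By the sum rule, $\mathcal S$ is the solution set of (1.1). Take $u,p$ as in Proposition 4.1. Then $x_n-y_n\to0$ and $\nabla g(x_n)\to0$. So all weak cluster points of $\{x_n\}$ lie in $\mathcal C\cap\overline{\mathbf{Dom}(f)}$. The nonnegative numbers

$$\chi_n=f(y_n)-f(u)+\langle p,y_n-u\rangle+|\langle p,x_n-u\rangle|$$

satisfy $\lambda_n\chi_n\le q_n+\lambda_n|\langle p,x_n-u\rangle|$, so $\sum\lambda_n\chi_n<\infty$.

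Put $t_n=\big(\frac1n+\sum_{j\ge n}\lambda_j\chi_j\big)^{1/2}$, and let $l(n)$ be the first $l\ge n$ with $\chi_l\le t_n$. Such an index exists because $\sum\lambda_j=\infty$, and

$$\sum_{n\le j<l(n)}\lambda_j\le t_n\to0.$$

Since $f(y_{l(n)})\to f(u)$, every weak cluster point of $\{x_{l(n)}\}$ lies in $\mathcal S$. By Lemma 2.1(iii), $x_{l(n)}\rightharpoonup x^*$ for some $x^*\in\mathcal S$.

For $u'\in\mathcal C\cap\mathbf{Dom}(\partial f)$, (3.5) gives $\|x_{j+1}-u'\|^2-\|x_j-u'\|^2\le K(\lambda_j+e_j)$. Hence

$$\limsup\big(\|x_{l(n)}-u'\|^2-\|x_n-u'\|^2\big)\le0.$$

As $\|x_n-x^*\|$ converges, this says $\limsup\langle x_{l(n)}-x_n,x^*-u'\rangle\le0$. So every weak cluster point $\bar x$ of $\{x_n\}$ satisfies $\langle x^*-\bar x,x^*-u'\rangle\le0$.

Take $u'=(1-\theta)\bar x+\theta u_0$, where $u_0\in\mathcal C\cap\operatorname{int}\mathbf{Dom}(f)$ and $0<\theta<1$. This point lies in $\mathcal C\cap\operatorname{int}\mathbf{Dom}(f)$, so it is admissible. Letting $\theta\to0$ gives $\bar x=x^*$. □

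## 6. Numerical values of the threshold and counterexamples

**Proposition 6.1.** *For $0\le\alpha\le1/2$, $\mu^*(\alpha)=2/(1+\alpha)$. For $1/2<\alpha<1$,*

$$\frac{1-\alpha}{1-\alpha+\big(\sqrt{\alpha+1/2}-1\big)^2}\le\frac{(1+\alpha)\mu^*(\alpha)}2\le\frac{2-\alpha}{1-\alpha+\sqrt{1+(2\alpha-1)^2/3}}<1.$$

*In particular, $\mu^*(\alpha)>2(1-\alpha)$ for all $\alpha\in(0,1)$.*

*Proof.* Put $t=\min\{\alpha,\frac12\}$, $m=\frac{\alpha+t}2$, $d=(1-t)(1-\alpha)$, $\theta=\frac2{\rho\mu}-1$ and $\sigma=|1+z|$. Substituting $r=a+b$ in (3.6) gives

$$\begin{aligned}&P_{-1}+(1-2t)P_1+tP_2+\tfrac d\rho Q_1+\tfrac m\rho Q_2\\&\qquad=-\tfrac12|1-z|^2\Big[(d+t\sigma^2)|a|^2+\theta(d+m\sigma^2)|b|^2-2(m-t)\,\mathrm{Re}\big((1+z)\bar ab\big)\Big].\end{aligned}$$

To check this, use $d+4m=\rho(1+t)$ and

$$(1-\bar z)+(1-2t)(1-z)+t(1-z^2)=|1-z|^2(1+tz).$$

By the Cauchy–Schwarz inequality, $(d+t\sigma^2)(d+m\sigma^2)\ge d\sigma^2(\sqrt m+\sqrt t)^2$. So the bracket is positive definite when $\theta d>(\sqrt m-\sqrt t)^2$.

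In that case, by the discrete Parseval identity, periodic sequences satisfying the inequalities of Lemma 3.1 have constant $r_n$. Periodicity of $\xi_n$ then gives $r_n=0$, so there is no cycle. This proves the lower bounds. Together with $\mu^*\le2/\rho$, it proves the first assertion. The last assertion follows from the lower bounds, since $0\le\sqrt{\alpha+1/2}-1\le\alpha/2$ for $\alpha\ge1/2$.

For the upper bound, let $\alpha>1/2$ and $z=e^{2\pi i/3}$. Take $\xi=\rho$, so that $r=\sqrt3e^{-i\pi/6}$ and $\eta=z+\alpha$. Then $\arg\eta=\frac\pi3+\vartheta$, where

$$\vartheta=\tfrac\pi6-\arctan\tfrac{2\alpha-1}{\sqrt3}\in\big(0,\tfrac\pi6\big).$$

For $a=se^{i\vartheta}$ with $s\ge0$, all $P_j$ are nonnegative. With $\varrho=\rho\mu/2$, all $Q_j$ are nonnegative if $|b-\varrho|\le\varrho$.

For $\varrho\le1$, choose $s=\sqrt3\cos(\frac\pi6+\vartheta)-\varrho\cos\vartheta>0$. Then $|b-\varrho|=\sqrt3\sin(\frac\pi6+\vartheta)-\varrho\sin\vartheta$. So Lemma 3.1 gives a cycle of period three when

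$$\varrho=\frac{\sqrt3\sin(\frac\pi6+\vartheta)}{1+\sin\vartheta}=\frac{2-\alpha}{1-\alpha+\sqrt{1+(2\alpha-1)^2/3}}.\qquad\square$$

| $\alpha$ | Bound on $\mu$ in [1] | Bound $2(1-\alpha)$ in (R1) | Bound $\mu^*(\alpha)$ in (R2) |
|---|---|---|---|
| 0 | 1 | 2 | 2 |
| 0.25 | not covered | 1.5 | 1.6 |
| 0.5 | not covered | 1 | 4/3 |
| 0.6 | not covered | 0.8 | between 1.242 and 1.245 |
| 0.8 | not covered | 0.4 | between 1.011 and 1.060 |

Table 1. Upper bounds on $\mu=\lim\lambda_n\beta_n/\omega$ when $\alpha_n\to\alpha$.

**Theorem 6.1.** *In each case below there are a finite-dimensional problem and a run of* (1.3) *with $\alpha_n\equiv\alpha$, $\mu_n\equiv\mu$ and $\lambda_n\sim c/n$, for which $\mathcal S$ is a singleton, $\mathcal C\cap\operatorname{int}\mathbf{Dom}(A)\ne\emptyset$ and* (III) *holds.*

(i) *If $\alpha\ge0$, $\mu>0$ and $\alpha+\mu/2>1$, then $A$ can be taken continuous and strongly monotone on $\mathbb R^2$, with $\{x_n\}$ and $\{z_n\}$ unbounded.*

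(ii) *If $0\le\alpha<1$ and $\mu>\mu^*(\alpha)$, then $A$ can be taken to be the normal cone of a polytope, with $\{x_n\}$ periodic and $\{z_n\}$ converging to a point outside $\mathcal S$.*

*Proof.* In both cases $\omega=1$ and $\beta_n=\mu/\lambda_n$.

(i) Identify $\mathbb R^2$ with $\mathbb C$. For $\tau>0$ put

$$\mathsf a=i(2-\mu)\tau+\tau^3,\qquad\mathsf b=\frac\tau{\tau-i},\qquad\chi=\frac{\mathsf a+\mu\mathsf b}{1+\mathsf a},\qquad\zeta=1-\rho\chi.$$

As $\tau\to0$, $\mathrm{Re}(1/\chi)\to1-\mu/4<\rho/2$. So we can fix $\tau$ with $|\zeta|>1$.

Let $B(x)=\mathsf bx$. Since $\mathrm{Re}\,\mathsf b=|\mathsf b|^2>0$, this operator is $1$-cocoercive and strongly monotone. Let

$$A(y)=\mathsf a\,\ell(|y|)\,y,\qquad\ell(s)=\ell_0+\log(1+s),\qquad\ell_0>|\mathsf a|/\mathrm{Re}\,\mathsf a.$$

Since $0\le s\ell'(s)\le1$, differentiation shows that $A$ is strongly monotone with modulus $\ell_0\mathrm{Re}\,\mathsf a-|\mathsf a|$. Being continuous, it is maximally monotone, and $\mathcal S=\{0\}$.

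Put $x_n=\zeta^n$, $y_n=\frac{1-\mu\mathsf b}{1+\mathsf a}\zeta^n$ and $\lambda_n=1/\ell(|y_n|)\sim1/(n\log|\zeta|)$. Then $\lambda_nA(y_n)=\mathsf ay_n$, so (1.3) holds. Remark 3.1(iv) gives (III). If $\{z_n\}$ were bounded, the identity $\rho\lambda_nx_n=\tau_nz_n-\tau_{n-1}z_{n-1}$ would give $|x_n|=O(n\log n)$, which is false.

(ii) Take a cycle for some $\mu_0<\mu$. Subtract from $\xi_n$ and $b_n$ their means over a period; this does not change the sums in Lemma 3.1. Stack the vectors as in that lemma. Then restrict to the span of the $\xi_n$, and project the $b_n$ onto it.

All $P_{n,j}$ and $Q_{n,j}$, formed with $\mu_0$, remain nonnegative. The cyclic shift is an orthogonal map $U$ with $U\xi_n=\xi_{n+1}$ and $Ub_n=b_{n+1}$. Averaging over $j$ gives

$$\langle a_n,\eta_n\rangle\ge0,\qquad\langle b_n,\xi_n\rangle\ge\|b_n\|^2/\mu_0.$$

If $b_n=0$, then $\|\xi_{n+1}\|=\|\xi_n\|$ would give $\langle a_n,\eta_n\rangle=-\frac{1-\alpha}2\|r_n\|^2<0$. So $b_n\ne0$, and therefore $\|2b_n/\mu-\xi_n\|<\|\xi_n\|$.

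The vectors $\eta_n=(U+\alpha I)\xi_n/\rho$ span the space and have mean zero. Thus $0$ is interior to $Y=\mathrm{conv}\{\eta_n\}$. For $u\in\operatorname{int}Y\setminus\{0\}$ and $\varepsilon\in(0,1)$, define

$$G(\xi_n)=2b_n/\mu-\xi_n,\qquad G(x)=-u\quad\text{if }\|x-u\|\le\varepsilon\text{ or }\|x-u\|\ge1/\varepsilon.$$

By the strict inequality above, $G$ is well defined and nonexpansive when $u$ and $\varepsilon$ are small. Extend it by Kirszbraun's theorem and put $B=(I+G)/2$.

Then $B(\xi_n)=b_n/\mu$, and $B(x)=(x-u)/2$ on the two other sets. Monotonicity along rays from $u$ gives $\langle B(x),x-u\rangle\ge\frac{\varepsilon^2}2\|x-u\|^2$ for all $x$. Hence $\mathcal C=\{u\}$, and (III) holds for $\lambda_n=1/n$.

With $A=N_Y$ we have $\mathcal S=\{u\}$, and $x_n=\xi_n$ is a run of (1.3). Its averages converge to $0\ne u$. □

Part (i) also shows that neither the structure of $A$ in (R2) nor the boundedness in Theorem 4.3 can be dropped. The linear operator $y\mapsto\mathsf ay$ has the structure required in (R2), yet with $\lambda_n\equiv1$ it produces the divergent run $\zeta^n$. For such operators the larger range is due to the vanishing steps.

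## 7. Conclusions

The relaxation in (**NFBP**) need not vanish. Under the qualification, summability and step-size conditions of Assumption 3.1, and for $\alpha_n\to\alpha\in[0,1)$, the critical value of $\lim\lambda_n\beta_n/\omega$ for weak ergodic convergence is $2(1-\alpha)$ over all maximally monotone operators. It is $\mu^*(\alpha)$ over sums of a subdifferential and a monotone operator of linear growth. We have not decided what happens at the critical values themselves. For $\alpha>1/2$, the threshold $\mu^*(\alpha)$ is characterized and bounded on both sides, but we have no closed formula for it.
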